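\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\epsilon}

\title{How little can you pay for restaking security?\\
\large Tight bounds for $\ell_p$ adversaries and bounded stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restaking network, a shock that destroys a fraction $\psi$ of the stake can start a cascade of attacks.
For $n$ services, $m>n$ node operators and an $\ell_p$ adversary, Chitra and Pai bound the total loss by $\psi+O(n^{-(1-1/p)})$, using rewards of order $n^{1/p}$ times the operating cost.
How much of this payment is needed?
We answer this for fixed $p\in(1,\infty)$ and $\psi\in(0,1)$, when stakes, corruption profits and attack thresholds lie between fixed positive constants and services may pay operators unequally.
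A local rule that pays $d$ operators per service limits the loss to $\psi+O(d^{-1/p}m^{-(1-1/p)})$, for every $d$ between a large constant and a small multiple of $m$.
When $nd\ge m$, no scheme with the same budgets improves the second term by more than a constant factor.
Thus constant rewards recover the earlier bound, while the earlier rewards buy the better exponent $1-1/p+1/p^2$.
We give matching bounds for operators who rebalance late or never.
For a wide range of loss targets and comparable operating costs, we also determine the least total reward up to a factor $1+o(1)$.
\end{abstract}

\section{Introduction}
A Proof of Stake network deters misbehavior by holding collateral that it can confiscate, or \emph{slash}.
Node operators post this collateral and run the network's software only if they are paid enough to cover their costs.
Security is therefore a recurring expense, and a designer needs to know how much protection a given budget buys.

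\paragraph{Restaking.}
Restaking~\cite{Eig23} lets an operator pledge one deposit to many services.
Each service pays its own rewards and may slash the deposit.
A new service can then rent collateral that is already in place.

\paragraph{Risks of Restaking.}
When an operator is slashed, every service that it secured becomes weaker.
Some of these services may become profitable to attack, the attackers are slashed in turn, and the process can repeat.
The \emph{cascade coefficient} $R_\psi$ is the worst-case fraction of all stake lost when an initial shock removes a fraction at most $\psi$.

\paragraph{Prior Work.}
Durvasula and Roughgarden~\cite{DR25} introduced $R_\psi$ for attackers whose profit is additive over services.
They proved the tight bound $R_\psi\le(1+1/\gamma)\psi$ for networks that are overcollateralized by a factor $1+\gamma$.
This condition requires the total stake to exceed the sum of all corruption profits.

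The closest work to ours is that of Chitra and Pai~\cite{CP24}, whose model we use.
They add rewards, operators who rebalance after every attack, and an adversary whose profit is the $\ell_p$ norm of the profits of the attacked services.
Their Theorem~1 states that, with $n$ services, suitable local rewards give
\begin{equation}\label{eq:cp}
R_\psi\le\psi+\frac{C}{n^{1-1/p}}.
\end{equation}
Their argument assumes that there are $m>n$ operators, and it absorbs bounds on stakes, profits and thresholds into constants.
It uses operator-specific rewards of size $\Omega(n^{1/p})$ times the cost of one operator, updated over time to control the overlaps between services.
The size of the rewards is an essential part of such a result, since for large $n$ a service can exclude all attacks by paying every operator.

Later work has gone in other directions.
Bar-Zur and Eyal~\cite{BE25} study elastic allocations of stake, and they object that congestion and censorship can prevent the immediate rebalancing assumed in~\cite{CP24}.
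Mamageishvili and Sudakov~\cite{MS25} compare the capital needed by restaking and by separate Proof of Stake networks.
Zhang, Cho and Marmolejo-Coss\'io~\cite{ZCM26} study equilibria under correlated random slashing.
We know of no earlier improvement of~\eqref{eq:cp}, and of no lower bound on the rewards that it requires.

\subsection{Our results}
We fix $p\in(1,\infty)$ and $\psi\in(0,1)$.
Unless we say otherwise, this summary assumes that stakes, profits and thresholds lie between fixed positive constants.
We strengthen~\eqref{eq:cp} in three ways.

\paragraph{Smaller Cascades and Smaller Rewards.}
Let each service spend $d$ times the cost of one operator, where $C\ln(2+n/m)\le d\le m/C$ and $m\ge Cn^{1/p}$ for a large constant $C$.
Theorem~\ref{thm:main} gives local rewards with
\[
R_\psi\le\psi+\frac{C}{d^{1/p}\,m^{1-1/p}},
\]
and it shows that the last term has optimal order whenever $nd\ge m$.
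For $m\ge n$ and large $n$, this compares with~\eqref{eq:cp} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & Reward/cost & Rebalancing & $R_\psi-\psi$\\\hline
\cite{CP24} & $\Omega(n^{1/p})$ & after each attack & $O(n^{-(1-1/p)})$\\
Theorem~\ref{thm:main} & $\Theta(n^{1/p})$ & after each attack & $O(n^{-(1-1/p+1/p^2)})$\\
Theorem~\ref{thm:main} & $O(1)$ & after each attack & $O(n^{-(1-1/p)})$\\
Theorem~\ref{thm:main} & $\Theta(n^{1/p})$ & not needed & $O(n^{-1/p})$
\end{tabular}
\end{center}
The second row holds even with no upper bound on the stakes (Appendix~\ref{app:stakes}).

\paragraph{Slow Operators.}
Theorem~\ref{thm:main} also covers an adversary who can run $L$ attacks between consecutive rebalances.
Under the same conditions, the optimal excess loss grows by a factor of order $L^{1-1/p}$ until it saturates at order $1/d$.
One reward rule works for all $L$.
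For $p\le2$, the last row of the table recovers~\eqref{eq:cp} with no rebalancing at all.

\paragraph{Optimal Rewards.}
Suppose that $m\ge n$, that stakes are equal, and that operators rebalance after each attack.
To limit the stake lost in attacks to $\Lambda$, where $1\ll\Lambda\ll n^{1/p}$, it suffices that a service with corruption profit $\pi_s$ and operating cost $c_s$ pay
\[
(1+o(1))\;c_s\,m\ln\!\Big(\frac1{1-\psi}\Big)\Big(\frac{\pi_s}{\Lambda}\Big)^{p}.
\]
Under any scheme that meets the target, all but $o(n)$ services must pay this much.
Theorem~\ref{thm:price} proves this and gives the formula for unequal stakes and slow operators.

\paragraph{Techniques.}
Each service publishes a random ranking of the operators and pays its $d$ best-ranked participants.
The argument of~\cite{CP24} buys enough stake to stop a cascade after one attack.
We allow further attacks and show that together they contribute only an $O(1/d)$ fraction of the bound.
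The main difficulty is that the adversary knows the rankings, and so can steer the rebalancing by choosing whom to remove.

Several ingredients are classical.
Random committees are common in consensus protocols~\cite{GHM17}, and falling back along a fixed random ranking is the idea of rendezvous hashing~\cite{TR98}.
Steps~2 and~3 below adapt the probabilistic constructions of expanders~\cite{Pin73} and dispersers~\cite{RT00}, and our lower bounds are related to degree bounds for dispersers~\cite{RT00}.
The allocation in Lemma~\ref{lem:water} is Koopman's optimal distribution of search effort~\cite{Koo57}.

\section{Model}\label{sec:model}
We use the model of~\cite{CP24}, with one extra parameter for the speed of rebalancing.
None of our proofs relies on a result of that paper.

\paragraph{Restaking Graphs.}
An \emph{instance} has a set $S$ of $n\ge1$ services and a set $V$ of $m$ operators.
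Operator $v$ has stake $\sigma_v$, and $\sigma_U=\sum_{v\in U}\sigma_v$.
Service $s$ has a corruption profit $\pi_s\ge0$, a threshold $\alpha_s\le1$, and a cost $c_s>0$ that each of its operators incurs.
The instance is \emph{$K$-bounded}, where $K\ge1$, if
\[
1\le\sigma_v\le K,\qquad \pi_s\le K,\qquad \alpha_s\ge1/K\qquad\text{for all $v$ and $s$.}
\]
A \emph{restaking graph} assigns to each service a set $\partial s\subseteq V$ of operators.
We write $\partial A=\bigcup_{s\in A}\partial s$.

\paragraph{Attacks.}
Let $f_p(A)=(\sum_{s\in A}\pi_s^p)^{1/p}$.
An \emph{attack} is a pair $(A,B)$, with $A$ a nonempty set of services and $B$ a set of operators, such that
\[
\sigma_B\le f_p(A)\qquad\text{and}\qquad \sigma_{B\cap\partial s}\ge\alpha_s\sigma_{\partial s}\quad\text{for all }s\in A.
\]
Its \emph{profit} is $f_p(A)$ and its \emph{loss} is $\sigma_B$.
After the attack, $A$ and $B$ are removed.
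As in~\cite{CP24,DR25}, the second condition holds automatically at a service that has no operators left.

\paragraph{Incentives.}
A \emph{reward scheme} specifies nonnegative payments from each service $s$ to its operators, with total at most $r_s$.
In general, the payments and the budgets $r_s$ may depend on the graph and on the history.
A graph is an \emph{equilibrium} if every $v\in\partial s$ receives at least $c_s$ from $s$, and every surviving $v\notin\partial s$ would receive less than $c_s$ upon joining $s$.
These are the two profitability tests of~\cite{CP24}.
We consider only schemes that have equilibria.
In every equilibrium,
\begin{equation}\label{eq:ir}
|\partial s|\le r_s/c_s.
\end{equation}

\paragraph{Rebalancing.}
A \emph{cascade with latency $L\in\{1,2,\dots,\infty\}$} starts from an equilibrium.
First a \emph{shock} $D\subseteq V$ with $\sigma_D\le\psi\sigma_V$ is removed.
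Then come \emph{phases}, each consisting of at most $L$ successive attacks.
Between phases, the surviving operators rebalance to an equilibrium.
The loss and profit of a phase or a cascade are the sums over its attacks, and
\[
R^L_\psi=\psi+\frac{\text{largest loss of a cascade with latency }L}{\sigma_V}.
\]
The first phase takes place before anyone has reacted to the shock.
The case $L=1$ is the game of~\cite{CP24}, so $R^1_\psi$ is the quantity in~\eqref{eq:cp}.
The case $L=\infty$ includes all cascades with no rebalancing.

Let $A^i$ and $B^i$ be the sets of all services attacked and all operators slashed in phase $i$.
The phase has at most $\min\{L,|A^i|\}$ attacks, on disjoint sets of services.
In a $K$-bounded instance, H\"older's inequality gives
\begin{equation}\label{eq:holder}
|B^i|\le\sigma_{B^i}\le\text{profit of phase }i\le\min\{L,|A^i|\}^{1-1/p}f_p(A^i)\le K|A^i|.
\end{equation}
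Now let $s\in A^i$, and let $P_s$ be its set of operators at the start of the phase. Then
\begin{equation}\label{eq:merge}
|B^i\cap P_s|\ge\sigma_{P_s}/K^2.
\end{equation}
This follows as in~\cite[Lemma 1]{DR25}.
If $B$ attacks $s$ and $B'$ was slashed earlier in the phase, then $\sigma_{B\cap P_s}\ge\alpha_s\sigma_{P_s\setminus B'}$.
Adding $\sigma_{B'\cap P_s}$ gives $\sigma_{B^i\cap P_s}\ge\alpha_s\sigma_{P_s}$, which implies~\eqref{eq:merge}.

\paragraph{Priority Rewards.}
Under \emph{priority rewards}, service $s$ fixes a ranking of $V$ and a number of seats $d_s$.
It pays $c_s$ to each of the $d_s$ best-ranked members of $\partial s$ and nothing to the others, so $r_s=d_sc_s$.
This rule never changes, and its payments depend only on $\partial s$.
In particular it is local in the sense of~\cite{CP24}.
Let $Q_s(F)$ be the set of the $d_s$ best-ranked operators outside $F$, or all of them if there are fewer.

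\begin{lemma}\label{lem:eq}
Under priority rewards, if $F$ is the set of removed operators, the unique equilibrium is $\partial s=Q_s(F)$ for every remaining service $s$.
\end{lemma}
\begin{proof}
In an equilibrium every participant is paid, so $|\partial s|\le d_s$.
A member of $Q_s(F)$ is paid whichever other survivors participate, so $Q_s(F)\subseteq\partial s$.
Hence the two sets are equal.
Conversely, if $\partial s=Q_s(F)$, then all participants are paid and no entrant would be.
\end{proof}

An arbitrarily small bonus makes the incentives strict.
One can also use discounted pro-rata payments, as in~\cite[\S3.4]{CP24}: pay $r_s\sigma_v/\sigma_{\partial s}$ to the seat holders and discount everyone else fully.
With $r_s=K(d_s+1)c_s$ the same proof applies, so this changes the budget by only a constant factor.
Appendix~\ref{app:prorata} shows that undiscounted pro-rata rewards do not suffice for our bounds.

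\section{Priority Rewards and Tight Cascade Bounds}\label{sec:main}
Define
\[
M(d,L)=\frac1m\min\Big\{L,\frac md\Big\}^{1-1/p}\Big(\frac md\Big)^{1/p}
=\min\bigg\{\frac1{d^{1/p}}\Big(\frac Lm\Big)^{1-1/p},\ \frac1d\bigg\}.
\]

\begin{theorem}\label{thm:main}
Fix $p\in(1,\infty)$, $\psi\in(0,1)$ and $K\ge1$.
There is a constant $C$ such that the following holds for every $K$-bounded instance and every integer $d$ with
\[
m\ge Cn^{1/p},\qquad C\ln(2+n/m)\le d\le m/C.
\]
\begin{enumerate}
\item[(a)] There are priority rewards with $r_s=dc_s$ such that, for every $L\in\{1,2,\dots,\infty\}$,
\[
R^L_\psi\le\psi+C\,M(d,L).
\]
\item[(b)] Suppose also that $nd\ge m$ and that $\pi_s\ge1/K$ for all $s$.
Then every reward scheme whose initial budgets satisfy $\frac1n\sum_s r_s/c_s\le d$ has, for every $L$,
\[
R^L_\psi\ge\psi+M(d,L)/C.
\]
\end{enumerate}
\end{theorem}

The lower bound holds from every initial equilibrium.
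The proof of (a) bounds the profit of a cascade, so the theorem also holds if damage is measured by the value extracted from services.
Appendix~\ref{app:hyp} shows that the lower bounds on $m$ and $d$ are needed, up to constants.

\paragraph{Outline of Proof of Theorem~\ref{thm:main}.}
Each ranking comes from a random list of operators. The proof has seven steps.
\begin{enumerate}
\item As long as enough operators survive, few services must search far down their lists.
\item A small coalition appears often near the top of only a few lists.
\item No shock can empty a set of services with noticeably more than $W$ seats, where $W=\Theta(m)$ is defined below.
\item Hence the services attacked in the first phase have at most about $W$ seats.
\item In each later phase, at least half of the attacked seats belong to services that searched far down their lists. This bounds the profit of all later phases together.
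\item Steps 4 and 5 assume that the cascade is small. An induction removes this assumption and proves (a).
\item Emptying the services with the fewest operators proves (b).
\end{enumerate}
For use in~\S\ref{sec:price}, Steps 1 to 6 allow unequal numbers of seats and an accuracy parameter $\eps\in(0,1]$.
In those steps, $d=\min_sd_s$ and $d_A=\sum_{s\in A}d_s$.

\subsection{The Random Lists}
Let $\tau>0$ be the unique solution of $\sum_v\max\{\sigma_v-\tau,0\}=\psi\sigma_V$, and set
\begin{equation}\label{eq:W}
x_v=\max\{\ln(\sigma_v/\tau),0\},\qquad W=\sum_vx_v.
\end{equation}
Then $\sum_v\sigma_v(1-e^{-x_v})=\psi\sigma_V$.
For equal stakes, $W=m\ln\frac1{1-\psi}$.
We use the constants
\[
X=\ln\frac K{1-\psi},\quad Y=2X+1,\quad \kappa=\frac{KX}\psi,\quad \nu=\frac{\psi(1-\psi)^2}{K^2},\quad \mu=\frac{1-\psi}{4K},\quad \eta=\frac1{p+1}.
\]

\begin{lemma}\label{lem:water}
In a $K$-bounded instance, $\tau\ge1-\psi$, $x_v\le X$, and $\psi\sigma_V/K\le W\le Xm$. Moreover,
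\begin{align}
\sum_v\sigma_v(1-e^{-(1+\eps)x_v})&\ge\psi\sigma_V+\nu\eps m&&\text{for }\eps\in(0,1],\label{eq:w1}\\
\sum_v\sigma_v(1-e^{-y_v})&\le\psi\sigma_V+\tau\Big(\sum_vy_v-W\Big)&&\text{for }y\in[0,\infty)^V.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
We have $m\tau\ge\sum_v\min\{\sigma_v,\tau\}=(1-\psi)\sigma_V\ge(1-\psi)m$.
So $\tau\ge1-\psi$, $x_v\le X$ and $W\le Xm$.
Since $1-e^{-x}\le x$, we also have $\psi\sigma_V\le KW$.
The left side of~\eqref{eq:w1} exceeds $\psi\sigma_V$ by
\[
\sum_{v:\,x_v>0}\tau(1-e^{-\eps x_v})\ge\tau\eps e^{-X}W\ge\nu\eps m.
\]
Finally, $x_v$ maximizes the concave function $\sigma_v(1-e^{-y})-\tau y$ over $y\ge0$.
Summing over $v$ gives~\eqref{eq:w2}.
\end{proof}

\paragraph{Construction.}
Each service $s$ draws an infinite list of operators, with all entries of all lists independent.
Each of the first $d_s$ entries equals $v$ with probability $x_v/W$, and the later entries are uniform on $V$.
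Almost surely every operator appears, and $s$ ranks the operators by first appearance.
By Lemma~\ref{lem:water} and $\kappa\ge1$, any entry equals a given operator with probability at most $\kappa/m$.

\paragraph{Constants.}
Put $\beta=\nu\eps/(4K^2Y)\le1/K^2$.
Choose $\xi>0$ so small that
\begin{equation}\label{eq:xi}
\xi\le\min\Big\{\frac1e,2\mu\Big\},\quad \xi^{\eta/2}\le\frac\beta{e\kappa},\quad \xi^{1-\eta}\le\frac\mu8,\quad
K^2\Big(\frac{20\xi}{\eta\beta}+\frac{192\,\xi^{1-\eta}}\mu\Big)<\frac{\nu\eps}4.
\end{equation}
In Steps 1 to 6, we assume that the instance is $K$-bounded and that
\begin{equation}\label{eq:adm}
m\ge C_0n^{1/p},\qquad C_0\ln(2+n/m)\le d_s\le m/C_0\quad\text{for all }s,
\end{equation}
where $C_0=C_0(p,\psi,K,\eps)$ is chosen last.
A large $C_0$ makes each of
\[
1/m,\qquad 1/d,\qquad n^{1/p}/m,\qquad \max_sd_s/m,\qquad (n/m)e^{-\theta d}\ \ (\text{for a fixed }\theta>0)
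\]
smaller than any prescribed positive constant.
The words ``by~\eqref{eq:adm}'' refer to this fact.

\paragraph{Tail Bounds.}
For a sum $Z$ of independent indicators and $a>0$, we use the Chernoff bounds
\[
\Prob(Z\le\Ex Z/2)\le e^{-\Ex Z/8},\qquad \Prob(Z\ge a)\le(e\,\Ex Z/a)^a.
\]
We also use McDiarmid's inequality~\cite{McD89}.
It says that if $g$ is a function of $N$ independent variables, and changing one variable changes $g$ by at most $K$, then $\Prob(g\le\Ex g-a)\le e^{-2a^2/(NK^2)}$.
Finally, suppose that a random set $H$ contains each service $s$ independently, with probability at most $e^{-2\theta d_s}$, where $\theta>0$.
Then $\Ex e^{\theta d_H}\le\prod_s(1+e^{-\theta d_s})$, so
\begin{equation}\label{eq:count}
\Prob(d_H>y)\le\exp(ne^{-\theta d}-\theta y).
\end{equation}

\subsection{Proofs of Steps 1 and 2}
Call $F\subseteq V$ \emph{moderate} if $|V\setminus F|\ge2\mu m$.
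For a positive integer $h$, call $s$ \emph{$h$-deep for $F$} if the first $hd_s$ entries of its list contain fewer than $d_s$ distinct operators outside $F$.
This property persists when $F$ grows or $h$ decreases.
If $s$ is not $h$-deep for $F$, then all of $Q_s(F)$ appears among those entries.

\begin{claim}[Step 1]\label{cl:deep}
With probability at least $1-1/m$, for every moderate $F$ and every integer $h\ge4/\mu$, the services that are $h$-deep for $F$ have at most $96m/(\mu h)$ seats in total.
\end{claim}
\begin{proof}
Fix $F$, $h$ and $s$, and reveal entries $d_s+1,\dots,hd_s$ in order.
Until $d_s$ distinct operators outside $F$ have appeared, each entry is a new such operator with conditional probability at least $(2\mu m-d_s)/m$.
This is at least $\mu$ by~\eqref{eq:adm}.
So $s$ is $h$-deep with probability at most $\Prob(Z<d_s)$, where $Z$ is binomial with parameters $(h-1)d_s$ and $\mu$.
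As $\Ex Z\ge\mu hd_s/2\ge2d_s$, this probability is at most $e^{-\mu hd_s/16}$.

Apply~\eqref{eq:count} with $\theta=\mu h/32\ge1/8$.
The bound fails for the pair $(F,h)$ with probability at most $\exp(ne^{-d/8}-3m)\le e^{-2m}$, by~\eqref{eq:adm}.
It suffices to consider $h\le h_1=\lceil97m/\mu\rceil$, since the bound at $h_1$ says that no service is $h_1$-deep.
The total failure probability is at most $h_12^me^{-2m}\le1/m$, again by~\eqref{eq:adm}.
\end{proof}

For $1\le b\le\xi m$, let $h(b)=\lfloor(m/b)^{1-\eta}\rfloor$.
This is nonincreasing in $b$, and $h(b)\ge\frac12(m/b)^{1-\eta}\ge4/\mu$ by~\eqref{eq:xi}.
On the event of Claim~\ref{cl:deep}, every moderate $F$ therefore satisfies
\begin{equation}\label{eq:deep}
\sum_{s\text{ is $h(b)$-deep for }F}d_s\ \le\ \frac{192m}\mu\Big(\frac bm\Big)^{1-\eta}.
\end{equation}
Call $s$ \emph{heavy for $B$} if at least $\beta d_s$ of the first $h(|B|)d_s$ entries of its list lie in $B$.
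Directly from the definitions,
\begin{equation}\label{eq:dich}
|B\cap Q_s(F)|\ge\beta d_s\quad\Longrightarrow\quad s\text{ is heavy for $B$ or $h(|B|)$-deep for }F.
\end{equation}

\begin{claim}[Step 2]\label{cl:heavy}
With probability at least $1-1/m$, for every $B$ with $1\le|B|\le\xi m$, the services that are heavy for $B$ have at most $20|B|/(\eta\beta)$ seats in total.
\end{claim}
\begin{proof}
Fix $B$, and let $b=|B|$ and $z=b/m$.
The expected number of the first $h(b)d_s$ entries that lie in $B$ is at most $\kappa z^\eta d_s$.
So $s$ is heavy with probability at most $(e\kappa z^\eta/\beta)^{\beta d_s}\le z^{\eta\beta d_s/2}$, by~\eqref{eq:xi}.

Apply~\eqref{eq:count} with $\theta=\frac{\eta\beta}4\ln\frac1z$.
By~\eqref{eq:adm} and $z\le1/e$,
\[
ne^{-\theta d}=b\cdot\frac nm\,z^{\eta\beta d/4-1}\le b\cdot\frac nm\,e^{1-\eta\beta d/4}\le b.
\]
The bound thus fails for $B$ with probability at most $e^bz^{5b}$.
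There are at most $(e/z)^b$ sets of size $b$, so it fails for one of them with probability at most $(e^2z^4)^b\le(b/m)^{2b}$.
This is at most $m^{-2}$, because $(b/m)^b$ decreases on $[1,m/e]$.
Summing over $b$ proves the claim.
\end{proof}

\subsection{Proof of Step 3}
In this step and the next, $\partial A=\bigcup_{s\in A}Q_s(\emptyset)$ refers to the initial graph.

\begin{claim}[Step 3]\label{cl:cover}
With probability at least $1-1/m$, every $A\subseteq S$ with $(1+\eps)W\le d_A\le Ym$ satisfies $\sigma_{\partial A}\ge\psi\sigma_V+\nu\eps m/2$.
\end{claim}
\begin{proof}
Fix $A$.
Let $g$ be the total stake of the distinct operators that appear among the first $d_s$ entries of the list of some $s\in A$.
They all belong to $\partial A$, so $g\le\sigma_{\partial A}$.
By~\eqref{eq:w1},
\[
\Ex g=\sum_v\sigma_v\big(1-(1-x_v/W)^{d_A}\big)\ge\sum_v\sigma_v(1-e^{-(1+\eps)x_v})\ge\psi\sigma_V+\nu\eps m.
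\]
The variable $g$ depends on at most $Ym$ entries, and each changes it by at most $K$.
By McDiarmid's inequality, the conclusion fails for $A$ with probability at most $e^{-\zeta m}$, where $\zeta=\nu^2\eps^2/(2K^2Y)$.

Let $\theta=\zeta/(3Y)$. The number of sets $A$ with $d_A\le Ym$ is at most
\[
e^{\theta Ym}\prod_s(1+e^{-\theta d_s})\le\exp(\zeta m/3+ne^{-\theta d}).
\]
By~\eqref{eq:adm}, this is at most $e^{2\zeta m/3}$, and the total failure probability is at most $e^{-\zeta m/3}\le1/m$.
\end{proof}

\subsection{Proofs of Steps 4 and 5}
Fix lists that satisfy Claims~\ref{cl:deep}, \ref{cl:heavy} and~\ref{cl:cover}.
Random lists do so with probability at least $1-3/m>0$.
The rest of the argument is deterministic, so it applies to an adversary who knows the lists.

Call a cascade \emph{small} if its loss is at most $\xi m$.
A shock leaves at least $(1-\psi)\sigma_V/K\ge4\mu m$ operators, and a small cascade removes at most $\xi m\le2\mu m$ more.
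So the set of removed operators is moderate throughout a small cascade.

\begin{claim}[Step 4]\label{cl:first}
In a small cascade, $d_{A^1}<(1+\eps)W$.
\end{claim}
\begin{proof}
Suppose not, and take a minimal $A\subseteq A^1$ with $d_A\ge(1+\eps)W$.
Then $d_A\le2W+\max_sd_s\le Ym$.
At the start of the first phase, $s$ has the operators $P_s=Q_s(\emptyset)\setminus D$.
By~\eqref{eq:merge},
\[
\sigma_{\partial A}\le\sigma_D+\sum_{s\in A}\sigma_{P_s}\le\psi\sigma_V+K^2\sum_{s\in A}|B^1\cap Q_s(\emptyset)|.
\]
If $B^1$ is empty, the last sum is zero.
Otherwise $1\le|B^1|\le\xi m$.
Each term is at most $d_s$, and by~\eqref{eq:dich} it is less than $\beta d_s$ unless $s$ is heavy for $B^1$ or $h(|B^1|)$-deep for $\emptyset$.
Claim~\ref{cl:heavy} and~\eqref{eq:deep} bound the sum by
\[
\beta Ym+\frac{20\xi m}{\eta\beta}+\frac{192\,\xi^{1-\eta}m}\mu<\frac{\nu\eps m}{2K^2},
\]
where we used the definition of $\beta$ and~\eqref{eq:xi}.
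In both cases $\sigma_{\partial A}<\psi\sigma_V+\nu\eps m/2$, which contradicts Claim~\ref{cl:cover}.
\end{proof}

The next claim places no limit on the number of phases.
The point is that all later phases can be charged to a single set of deep services.
Let $J=384/\mu$.

\begin{claim}[Step 5]\label{cl:later}
In a small cascade with latency $L$, the phases after the first have total profit at most $K^2J^2\,m\,M(d,L)/d$.
\end{claim}
\begin{proof}
We ignore phases with no attack, and we may assume that some phase $i\ge2$ remains.
Let $F_i$ be the set of operators removed before phase $i$, and let $F$ be the set removed by the end of the cascade.
By Lemma~\ref{lem:eq}, a phase $i\ge2$ starts with $P_s=Q_s(F_i)$.
This set has $d_s$ members, since $F_i$ is moderate.
So~\eqref{eq:merge} gives
\[
|B^i\cap Q_s(F_i)|\ge d_s/K^2\ge\beta d_s\qquad\text{for all }s\in A^i.
\]
In particular $1\le|B^i|\le\xi m$.
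By~\eqref{eq:dich}, every $s\in A^i$ is heavy for $B^i$ or $h(|B^i|)$-deep for $F_i$.
By Claim~\ref{cl:heavy}, \eqref{eq:holder} and~\eqref{eq:adm}, the heavy services have at most
\[
\frac{20|B^i|}{\eta\beta}\le\frac{20K|A^i|}{\eta\beta}\le\frac{20K}{\eta\beta d}\,d_{A^i}\le\frac{d_{A^i}}2
\]
seats.
So at least half of the seats of $A^i$ belong to services that are $h(|B^i|)$-deep for $F_i$.

Let $b=\max_{i\ge2}|B^i|$ and $z=b/m$.
Since $F_i\subseteq F$ and $h(b)\le h(|B^i|)$, all of these services are $h(b)$-deep for $F$.
The sets $A^i$ are disjoint, so~\eqref{eq:deep} gives
\begin{equation}\label{eq:N}
N:=\sum_{i\ge2}|A^i|\le\frac1d\sum_{i\ge2}d_{A^i}\le J\,\frac md\,z^{1-\eta}.
\end{equation}
In particular $\min\{L,N\}\le J\min\{L,m/d\}$.
Now apply~\eqref{eq:holder} to a phase with $|B^i|=b$:
\[
zm\le K\min\{L,N\}^{1-1/p}N^{1/p}\le KJ\,z^{(1-\eta)/p}\,m\,M(d,L).
\]
Our choice of $\eta$ makes $(1-\eta)/p=\eta$, so $z^{1-\eta}\le KJ\,M(d,L)$.
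The total profit of the later phases is at most $KN$ by~\eqref{eq:holder}.
Substituting the bound on $z^{1-\eta}$ in~\eqref{eq:N} proves the claim.
\end{proof}

\subsection{Proofs of Steps 6 and 7}
\begin{claim}[Step 6]\label{cl:all}
Every cascade is small. Hence Claims~\ref{cl:first} and~\ref{cl:later} hold for all cascades.
\end{claim}
\begin{proof}
We use induction on the number of attacks.
A cascade with no attacks is small.
In a small cascade, Claim~\ref{cl:first} gives $|A^1|\le2W/d\le Ym/d$.
By~\eqref{eq:holder}, Claim~\ref{cl:later} and $M(d,L)\le1/d$, its loss is at most
\[
KYm/d+K^2J^2m/d^2.
\]
One further attack adds at most $Kn^{1/p}$.
By~\eqref{eq:adm}, each of these two amounts is at most $\xi m/2$, so the longer cascade is small too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $d_s=d$ and $\eps=1$.
Since $|A^1|\le Ym/d$ and $Y\ge1$, inequality~\eqref{eq:holder} bounds the profit of the first phase by $KYm\,M(d,L)$.
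Add the bound of Claim~\ref{cl:later} and divide by $\sigma_V\ge m$.
This proves (a) for any $C\ge\max\{C_0,KY+K^2J^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) (Step 7)]
Let $k=\lfloor\psi m/(Kd)\rfloor$ and $g=\lceil(2K^2)^p\rceil$.
We have $k\le n$ because $nd\ge m$, and $k\ge g$ if $C$ is large.
By~\eqref{eq:ir}, the $k$ services with the fewest operators have at most $kd$ operators in total.
Their stake is at most $Kkd\le\psi\sigma_V$, so a shock can remove them all.

From the $k$ emptied services, form $j=\min\{L,\lfloor k/g\rfloor\}$ disjoint groups of size $\lfloor k/j\rfloor\ge g$.
Each group has profit at least $\phi=\lfloor k/j\rfloor^{1/p}/K\ge2K$.
In the first phase, attack the groups in turn.
For each group use a set of survivors with stake in $[\phi/2,\phi]$, which can be built greedily since no stake exceeds $\phi/2$.
If less than $\phi/2$ remains, use all survivors.
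The loss is at least $\min\{j\phi/2,(1-\psi)\sigma_V\}$.

Now $k=\Theta(m/d)$ and $j=\Theta(\min\{L,m/d\})$, with constants that depend only on $p,\psi,K$.
So $j\phi=\Omega(m\,M(d,L))$.
The result follows from $\sigma_V\le Km$ and $M(d,L)\le1$.
\end{proof}

\section{Optimal Rewards}\label{sec:price}
We now fix a target $\Lambda$ for the loss of a cascade and ask what each service must pay.
With $W$ as in~\eqref{eq:W}, define
\[
r_s^\star=c_s\,W\,L^{p-1}\Big(\frac{\pi_s}\Lambda\Big)^p.
\]
Given the target and the threat model, a service can compute this from its own parameters and the list of stakes.
The formula involves neither its threshold nor any other service.

\begin{theorem}\label{thm:price}
Fix $p\in(1,\infty)$, $K\ge1$ and $\psi,\eps\in(0,1)$.
Consider a sequence of $K$-bounded instances with $m\ge n\to\infty$ and $\pi_s\ge1/K$ for all $s$, together with finite latencies $L$ and targets $\Lambda$ such that
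\[
L=o(\Lambda),\qquad \Lambda=o(L^{1-1/p}n^{1/p}).
\]
For all but finitely many of these instances, the following hold.
\begin{enumerate}
\item[(a)] There are priority rewards with $r_s\le(1+\eps)r^\star_s$ for all $s$ and $R^L_\psi\le\psi+\Lambda/\sigma_V$.
\item[(b)] In every reward scheme with $R^L_\psi\le\psi+\Lambda/\sigma_V$, the initial budgets satisfy $r_s\ge(1-\eps)r^\star_s$ for all but at most $4K^p\Lambda^p/(\eps L^{p-1})=o(n)$ services.
\end{enumerate}
Consequently, if the costs $c_s$ are within a constant factor of each other, the least total budget that meets the target is $(1+o(1))\sum_sr_s^\star$.
\end{theorem}

In the proof, let $k=\Lambda^p/L^{p-1}$, so that $r_s^\star=c_sW\pi_s^p/k$ and $\Lambda=L^{1-1/p}k^{1/p}$.
The assumptions give $k\to\infty$, $k=o(n)$ and $\Lambda=o(k)$.

\begin{proof}[Proof of (a)]
Take $d_s=\lceil(1+\eps/2)W\pi_s^p/k\rceil$.
Then $d_s=\Theta(m/k)$ uniformly in $s$, so $d\to\infty$ and $\max_sd_s=o(m)$.
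Eventually $d_sc_s\le(1+\eps)r_s^\star$, and~\eqref{eq:adm} holds with accuracy $\eps/4$.
By Claims~\ref{cl:first} and~\ref{cl:all}, every cascade has $d_{A^1}<(1+\eps/4)W$. Therefore
\[
f_p(A^1)^p\le\frac{k\,d_{A^1}}{(1+\eps/2)W}<\lambda_0k,\qquad\text{where }\lambda_0=\frac{1+\eps/4}{1+\eps/2}<1.
\]
By~\eqref{eq:holder}, the first phase has profit at most $\lambda_0^{1/p}\Lambda$.
By Claim~\ref{cl:later}, the later phases have profit $O(L^{1-1/p}(m/d)^{1/p}/d)=O(\Lambda/d)=o(\Lambda)$.
So the loss is eventually at most $\Lambda$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix any initial equilibrium.
Let $U$ be the set of services with $r_s<(1-\eps)r^\star_s$, and let $\Pi=\sum_{s\in U}\pi_s^p$.
Since $|U|\le K^p\Pi$, it suffices to show that $\Pi<4k/\eps$.
Suppose not, and put $\lambda=(1+\eps)k/\Pi\le\eps/2$.
Let $A$ contain each service of $U$ independently with probability $1-e^{-\lambda}$.

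We first show that $\partial A$ is a shock with probability bounded away from zero.
Operator $v$ lies in $\partial A$ with probability $1-e^{-y_v}$, where $y_v=\lambda\,|\{s\in U:v\in\partial s\}|$.
By~\eqref{eq:ir},
\[
\sum_vy_v=\lambda\sum_{s\in U}|\partial s|\le\lambda(1-\eps)W\Pi/k=(1-\eps^2)W.
\]
Let $\delta=\eps^2(1-\psi)/K$.
Lemma~\ref{lem:water} gives $\Ex\sigma_{\partial A}\le\psi\sigma_V-\eps^2\tau W\le(1-\delta)\psi\sigma_V$.
By Markov's inequality, $\sigma_{\partial A}\le\psi\sigma_V$ with probability at least $\delta$.

Next, $f_p(A)^p=\sum_{s\in A}\pi_s^p$ has mean
\[
(1-e^{-\lambda})\Pi\ge(1-\lambda/2)\lambda\Pi\ge(1-\eps/4)(1+\eps)k\ge(1+\eps/2)k
\]
and variance at most $K^p\lambda\Pi\le2K^pk$.
By Chebyshev's inequality, it is below $(1+\eps/4)k$ with probability at most $32K^p/(\eps^2k)$, which is eventually less than $\delta$.
So some $A$ satisfies both $\sigma_{\partial A}\le\psi\sigma_V$ and $f_p(A)^p\ge(1+\eps/4)k$.

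Take $D=\partial A$ as the shock.
Split $A$ into groups $A_1,\dots,A_L$ by adding its services one at a time to a group with the smallest current value of $f_p^p$.
The final values differ by at most $K^p$.
Since $k/L=(\Lambda/L)^p\to\infty$, eventually every group has
\[
f_p(A_t)\ge\big((1+\eps/4)(\Lambda/L)^p-K^p\big)^{1/p}\ge\Lambda/L+K.
\]
Choose disjoint sets $B_t\subseteq V\setminus D$ with $\Lambda/L<\sigma_{B_t}\le\Lambda/L+K$.
This can be done greedily, because $\Lambda+LK=o(m)$ while $\sigma_{V\setminus D}\ge(1-\psi)m$.
The services in $A$ have no operators left, so $(A_1,B_1),\dots,(A_L,B_L)$ is a valid first phase.
Its loss exceeds $\Lambda$, a contradiction.
\end{proof}

If the costs are comparable, then so are the $r_s^\star$, and the exceptional services carry an $o(1)$ fraction of $\sum_sr_s^\star$.
Since $\eps$ is arbitrary, the last sentence of the theorem follows.

\section{Conclusion and Future Directions}
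For bounded instances in the ranges of Theorems~\ref{thm:main} and~\ref{thm:price}, a fixed local rule attains the best tradeoff between rewards and cascade risk.
In the range of Theorem~\ref{thm:price}, halving the tolerated loss multiplies the price by $2^p$, and doubling the latency multiplies it by $2^{p-1}$.

Several questions remain.
Our rankings are random, and we do not give an explicit construction.
For unbounded stakes we treat only $L=1$ and $d=\Omega(n^{1/p})$, and we do not know whether constant rewards suffice there.
Finally, as in~\cite{CP24}, operators in our model join services only for the rewards.
Attackers who join at a loss, or who create new identities after seeing the rankings, need a separate analysis.

\begin{thebibliography}{GHM+17}
\bibitem[BE25]{BE25} R.~Bar-Zur and I.~Eyal. Elastic restaking networks. arXiv:2503.00170, 2025.
\bibitem[CP24]{CP24} T.~Chitra and M.~Pai. How much should you pay for restaking security? arXiv:2408.00928, 2024.
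\bibitem[DR25]{DR25} N.~Durvasula and T.~Roughgarden. Robust restaking networks. In \emph{ITCS}, 2025. Numbering follows arXiv:2407.21785.
\bibitem[Eig23]{Eig23} EigenLayer Team. EigenLayer: The restaking collective. Whitepaper, 2023.
\bibitem[GHM+17]{GHM17} Y.~Gilad, R.~Hemo, S.~Micali, G.~Vlachos and N.~Zeldovich. Algorand: Scaling Byzantine agreements for cryptocurrencies. In \emph{SOSP}, 2017.
\bibitem[Koo57]{Koo57} B.~O. Koopman. The theory of search III: The optimum distribution of searching effort. \emph{Operations Research} 5, 1957.
\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem[MS25]{MS25} A.~Mamageishvili and B.~Sudakov. The cost of secure restaking vs.\ Proof-of-Stake. arXiv:2505.24440, 2025.
\bibitem[Pin73]{Pin73} M.~S. Pinsker. On the complexity of a concentrator. In \emph{7th International Teletraffic Congress}, 1973.
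\bibitem[RT00]{RT00} J.~Radhakrishnan and A.~Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM Journal on Discrete Mathematics} 13, 2000.
\bibitem[TR98]{TR98} D.~Thaler and C.~Ravishankar. Using name-based mappings to increase hit rates. \emph{IEEE/ACM Transactions on Networking} 6, 1998.
\bibitem[ZCM26]{ZCM26} Z.~Zhang, J.~Cho and F.~Marmolejo-Coss\'io. Collateral architecture and correlated slashing in liquid restaking. arXiv:2611.31700, 2026.
\end{thebibliography}

\appendix

\section{The better exponent needs no cap on stakes}\label{app:stakes}
\begin{claim}
Fix $p\in(1,\infty)$, $\psi\in(0,1)$ and $K\ge1$.
There is a constant $C$ with the following property.
Suppose that $\sigma_v\ge1$, $\pi_s\le K$ and $\alpha_s\ge1/K$ for all $v$ and $s$.
Then for every integer $d$ with $Cn^{1/p}\le d\le m$, there are priority rewards with $r_s=dc_s$ and
\[
R^1_\psi\le\psi+\frac{C(m/d)^{1/p}}{\sigma_V}\le\psi+\frac C{d^{1/p}m^{1-1/p}}.
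\]
\end{claim}
\begin{proof}
An attack has loss at most $Kn^{1/p}$, so an attacked service has stake at most $\Sigma=K^2n^{1/p}$.
Let $\theta=(1-\psi)/64$, and take $C$ so large that $\Sigma<(1-\psi)d/8$ and $ne^{-\theta d}\le1/4$.

Let $T_s$ contain $v$ with probability $\min\{1,d\sigma_v/(2\sigma_V)\}$, independently for all $s$ and $v$.
Service $s$ ranks $T_s$ first.
Since $\Ex|T_s|\le d/2$, the Chernoff bound gives $\Prob(|T_s|>d)\le e^{-d/6}$.
So with probability at least $3/4$, we have $T_s\subseteq Q_s(\emptyset)$ for all $s$.

Fix a shock $D$, and call $s$ \emph{weak} if $\sigma_{T_s\setminus D}\le\Sigma$.
Let $V'$ be the set of operators that are included with probability $1$.
If $\sigma_{V'\setminus D}\ge(1-\psi)\sigma_V/2$, then no service is weak, since $\sigma_V\ge d$.
Otherwise the survivors outside $V'$ have stake at least $(1-\psi)\sigma_V/2$, and so $\Ex|T_s\setminus D|\ge(1-\psi)d/4$.
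Each service is then weak with probability at most $e^{-(1-\psi)d/32}=e^{-2\theta d}$.
By~\eqref{eq:count}, the probability that some shock has more than $4m/(\theta d)$ weak services is at most $2^me^{1/4-4m}<1/4$.

Fix sets $T_s$ for which neither failure occurs.
An attack in the first phase involves only weak services, so its loss is at most $K(4m/(\theta d))^{1/p}$.
After that phase, the surviving stake is at least $(1-\psi)d-\Sigma>\Sigma$.
By Lemma~\ref{lem:eq}, rebalancing gives each remaining service either $d$ operators or all survivors.
In both cases its stake exceeds $\Sigma$, so no further attack is possible.
\end{proof}

\section{Undiscounted pro-rata rewards are not enough}\label{app:prorata}
Suppose that every operator of $s$ receives $r_s\sigma_v/\sigma_{\partial s}$.
The next claim shows that, in the worst equilibrium, such rewards cannot improve the exponent in~\eqref{eq:cp} with $d\le\psi n$.
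They also need $d=\Omega(n^{1/p})$ to reach it.

\begin{claim}
Let $m=n$ be large in terms of $p$ and $\psi$, let all stakes and profits equal $1$, and let $d$ be an integer with $1\le d\le\psi n$.
Undiscounted pro-rata rewards with $r_s\le dc_s$ at all times have
\[
R^1_\psi\ge\psi+\tfrac14\max\{n^{-(1-1/p)},\,d^{-(p-1)}\}.
\]
\end{claim}
\begin{proof}
Number the operators.
It is always an equilibrium for each service to have the first $\lfloor r_s/c_s\rfloor$ survivors, or all of them if there are fewer.
Use these equilibria.
A shock that removes the first $d$ operators empties every service.
Then any $\lfloor n^{1/p}\rfloor\le(1-\psi)n$ survivors can attack $S$, which gives the first term.

The second term is larger only if $d^p<n$.
In that case use no shock.
In each phase, the first $d$ survivors can attack any $\lceil d^p\rceil$ remaining services.
This can be repeated $\lfloor n/\lceil d^p\rceil\rfloor\ge n/(4d^p)$ times, using at most $n$ operators in total.
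The loss is at least $nd^{1-p}/4$.
\end{proof}

\section{The lower bounds on $m$ and $d$ are needed}\label{app:hyp}
Let all stakes and profits equal $1$.
If $m\le n^{1/p}$, then $(S,V)$ is an attack on every graph, and all stake can be lost under any rewards.

Now let $m\ge n^{1/p}$ and $n/m\to\infty$.
Consider any scheme whose initial budgets satisfy
\[
\frac1n\sum_s\frac{r_s}{c_s}\le d,\qquad\text{where }1\le d\le\frac{\ln(n/m)}{4\ln(2/\psi)}.
\]
Then $m\to\infty$ and $d=O(\ln m)$.
By~\eqref{eq:ir}, at least half of the services have at most $2d$ operators.
For large $m$, a uniformly random shock of size $\lfloor\psi m\rfloor$ empties each such service with probability at least $(\psi/2)^{2d}\ge\sqrt{m/n}$.
So some shock empties at least $\sqrt{nm}/2$ services.
One attack on them can have loss at least $\min\{\lfloor(\sqrt{nm}/2)^{1/p}\rfloor,(1-\psi)m\}$.
This is not $O(m^{1/p})$, so the bound of Theorem~\ref{thm:main}(a) fails already for $L=1$.

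\end{document}
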